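# Contrasts of Direct and Indirect Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl (2001) gave sufficient conditions for identifying the natural direct effect, and later work turned them into complete criteria for counterfactual distributions. An effect, however, is a contrast of counterfactuals, and the unidentified parts of its terms may cancel. This paper gives a necessary and sufficient condition for identifying the average of any unit-level quantity, in any semi-Markovian diagram, with any given finite state spaces, from any set of experimental or nonexperimental arms. It shows that every identifiable contrast of path-specific effects is a combination of mediation formulas in which binary variables may pass their complements to some of their children. For the difference of two effects it obtains a complete graphical criterion. In particular, the difference between the direct and indirect effects can be identifiable when neither effect is. The diagrams that permit such cancellation are characterized exactly.

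## 1 INTRODUCTION

The natural direct and indirect effects of $X$ on $Y$, relative to a set $Z$ of mediators, are

$$NDE(x,x^*)=E(Y_{x,Z_{x^*}}-Y_{x^*}),\qquad NIE(x,x^*)=E(Y_{x^*,Z_x}-Y_{x^*})$$

(Robins and Greenland 1992; Pearl 2001). Theorem 1 of Pearl (2001) identifies the first from experiments if $Y_{xz}\perp\!\!\!\perp Z_{x^*}\mid W$ for some set $W$ of nondescendants of $X$ and $Z$. That paper reads the condition from a causal diagram, extends it to nonexperimental data, and asks which path-specific effects are identifiable.

Avin, Shpitser and Pearl (2005) answered the question for Markovian models by the *recanting witness* criterion, and Shpitser (2013) for models with latent variables by the *recanting district* criterion. Complete algorithms also exist for conditional path-specific distributions (Malinsky, Shpitser and Richardson 2019) and for probabilities of counterfactual conjunctions, given all experiments (Shpitser and Pearl 2008) or selected ones (Correa, Lee and Bareinboim 2021). A recent extension starts from a Markov equivalence class (arXiv:2612.36892).

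These results leave two matters open. First, they examine one distribution or one effect at a time. They do not say whether a difference or a weighted average of unidentifiable effects is identifiable. Second, they do not use the number of states of each variable. That number can matter, as is known for the effect of a binary treatment on the treated (Shpitser and Pearl 2009).[^1]

This paper settles both matters. Theorem 1 describes all unit-level quantities whose averages are identifiable, for a given diagram, given state spaces and given experimental arms. It replaces the graphical form of Pearl's condition by an exact one that applies to every contrast. Theorems 2–4 work out the consequences for path-specific effects. They yield identifiable quantities that the criteria above do not reach, and they show that no others exist.

Section 2 explains the cancellation through examples. Sections 3.1–3.3 establish the general criterion. Sections 3.4 and 3.5 formulate and identify path-specific contrasts, Section 3.6 gives the graphical criterion for two effects, and Section 3.7 determines when a term-by-term analysis loses nothing.

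[^1]: The closest result on sums of counterfactuals is that of Koch and Imai (2025). For an unconfounded decision and its outcome, they show that differences of counterfactual risk are identifiable exactly when the loss is additive in the potential outcomes. For general diagrams with given state spaces, polynomial programming gives numerical bounds at a given data set (Zhang, Tian and Bareinboim 2022; Duarte et al. 2024), but does not describe the identifiable quantities.

## 2 CONCEPTUAL ANALYSIS

### 2.1 Comparing Two Unidentifiable Effects

Suppose that a trial randomizes the offer $X$ of a drug. Let $L\in\{0,1\}$ indicate whether the patient takes the drug, let $Z$ be aspirin intake, and let $Y$ be recovery. The diagram is

$$X\to L\to Y,\qquad L\to Z\to Y.$$

We ask whether the offer works more through aspirin or apart from it. We allow for patients who react against the offer.

Write $F(a,b)$ for a patient's outcome when $L$ is set to $a$ and aspirin is set to the level it would have under $L=b$. Then $Y_{x,Z_{x^*}}=F(L_x,L_{x^*})$. Its mean depends on the joint distribution of $L_x$ and $L_{x^*}$, which no experiment reveals. Thus $L$ is a recanting witness, and neither natural effect is identifiable.

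For binary $a$ and $b$, however,

$$F(a,b)-F(b,a)=F(a,1-a)-F(b,1-b).\tag{1}$$

Both sides vanish if $a=b$, and they have the same terms otherwise. Put $a=L_x$ and $b=L_{x^*}$. Each term on the right now involves only one of these responses, and averaging gives

$$NDE-NIE=\sum_{a,z}\big[P(a\mid x)E(Y\mid x,a,z)-P(a\mid x^*)E(Y\mid x^*,a,z)\big]\,P(z\mid L=1-a).\tag{2}$$

The trial therefore tells us which effect is larger, and by how much. Equation (2) remains valid if $L$ and $Y$ share a latent cause. It also identifies the average of the two natural direct effects, since

$$\tfrac12\big[NDE(x,x^*)-NDE(x^*,x)\big]=\tfrac12\big[E(Y_x-Y_{x^*})+NDE(x,x^*)-NIE(x,x^*)\big].$$

Pearl's own example of an unidentifiable effect (Pearl 2001, Figure 3) behaves in the same way. It is the Markovian diagram with arrows $X\to Z\to W\to Y$, $X\to W$ and $Z\to Y$. If $Z$ is binary, the effect along $X\to Z\to W\to Y$ exceeds the effect along $X\to Z\to Y$ by

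$$\big[P(Z=1\mid x)-P(Z=1\mid x^*)\big]\,\big[m(0,1)-m(1,0)\big],$$

where $m(a,b)=\sum_w E(Y\mid Z=a,w)P(w\mid Z=b,x^*)$.

### 2.2 Cancellation versus Added Assumptions

A recanting witness is usually handled in one of three ways. One may add an assumption, such as monotonicity or absence of interaction (Robins and Richardson 2010; Tchetgen Tchetgen and VanderWeele 2014). One may change the estimand by substituting random draws for natural values (Díaz 2024). Or one may settle for bounds (Miles et al. 2017; arXiv:2612.15458).

Equation (2) concerns the natural effects themselves and uses only the diagram and the state space of $L$. Its ingredients are elementary: the joint law of two binary responses has one unknown parameter, as in the bounds of Miles et al., and here the parameter drops out. The difficulty is to find *all* such cancellations, with any number of terms and witnesses and with latent confounding. We shall see that they can always be expressed by the device on the right of (1), in which a binary variable sends its complement along some arrows.

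## 3 FORMAL ANALYSIS

### 3.1 Notation

Let $G$ be an acyclic diagram on $V$, with arrows and bidirected arcs. Each variable $v$ has a given finite set $\mathcal X_v$ of numerical states that includes $0$ and $1$. (For $Y$ this is a choice of origin and scale.) The variable is *binary* if it has no other state. We write $pa(S)$ for the set of all parents of members of $S$, including those that lie in $S$.

In a model of $G$, each variable is a function of its parents, a private error, and one latent variable for each bidirected arc at it. Errors and latent variables are mutually independent and have unrestricted ranges. We consider models in which every configuration of $V$ has positive probability.

Fixing the errors and latent variables turns the equation for $v$ into a response function $f_v:\mathcal X_{pa(v)}\to\mathcal X_v$ (Balke and Pearl 1994). We call $f=(f_v)_{v\in V}$ a *unit*. A *unit-level quantity* is any real function $\varphi(f)$. Every function of counterfactuals, nested or not, is of this form.

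The *districts* of $S\subseteq V$ are its connected components under the bidirected arcs within $S$. A set with one district is called *connected*. The response functions in different districts of $S$ form mutually independent families.

**Definition 1** (*Identifiability*)
An *arm* $do(I=i)$ supplies the distribution of $V\setminus I$ under that intervention. The case $I=\emptyset$ is a nonexperimental study. A *design* is any set of arms. A quantity is *identifiable* if it has the same value in any two models, with the given diagram and state spaces, that agree on every arm of the design.

### 3.2 What an Arm Reveals (review)

For a configuration $w$ of $S\cup pa(S)$, or of a larger set, put

$$\chi_{S,w}(f)=\prod_{v\in S}1\{f_v(w_{pa(v)})=w_v\},\qquad Q[S](w)=E(\chi_{S,w}).$$

The arm $do(I=i)$ supplies $Q[V\setminus I](w)$ for all $w$ that agree with $i$.

**Definition 2** (*Availability; atoms*)
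A set is *reachable* from $S$ if it is obtained by repeating two operations: deleting a variable that has no child in the current set, and passing to a district of the current set.

A connected set $D$ is *available at* $w$ if, for some arm $do(I=i)$ of the design, $D$ is reachable from $V\setminus I$ and $w$ agrees with $i$ on $I\cap pa(D)$.

For connected $D$, the function $\chi_{D,w}$ is an *atom* if $w_v\ne0$ for every $v\in D\setminus pa(D)$. The atom is available if $D$ is available at $w$.

Availability depends on $w$ only through $pa(D)\setminus D$. The next lemma restates the factorization of Tian and Pearl (2002) and the parameterization of Evans and Richardson (2019).

**Lemma 1**
*(a) If $D$ is available at $w$, then $Q[D](w)$ is identifiable.*
*(b) Each probability supplied by the design is a fixed polynomial in the means of the available atoms.*

**Proof**
Fix an arm and consider configurations that agree with it.

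(a) If $v$ has no child in $S$, then $Q[S\setminus v]=\sum_{w_v}Q[S]$. In particular $Q[S]$ determines $Q[S_k]$, where $S_k$ consists of the first $k$ members of $S$ in a topological order. By independence, $Q[S_k]=\prod_D Q[D\cap S_k]$ over the districts $D$ of $S$. Hence $Q[D]$ is the product of the ratios $Q[S_k]/Q[S_{k-1}]$ for which the $k$th member lies in $D$. The denominators are positive. Thus both operations preserve identifiability.

(b) We prove the assertion for $Q[S](w)$, for every reachable $S$. Use induction on $|S|$ and then on the number of $v\in S\setminus pa(S)$ with $w_v=0$. We have $Q[\emptyset]=1$, and a disconnected $S$ factors into its districts. If $S$ is connected and there is no such $v$, then $\chi_{S,w}$ is an available atom. If there is one, then

$$Q[S](w)=Q[S\setminus v](w)-\sum_{a\neq0}Q[S](w\text{ with }w_v=a).\qquad\square$$

### 3.3 Unit-level Quantities: Identification

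**Theorem 1** (*Complete identification*)
*The average of a unit-level quantity $\varphi$ is identifiable if and only if $\varphi$ is a linear combination of products*

$$\chi_{D_1,w_1}\cdots\chi_{D_r,w_r}\qquad(r\ge0),\tag{3}$$

*in which $D_1,\dots,D_r$ are the districts of their union and each $D_j$ is available at $w_j$. In that case $E(\varphi)$ is the same combination of the products $\prod_jQ[D_j](w_j)$. The factors may be taken to be atoms, and the expansion is then unique.*

The configurations $w_j$ need not agree with one another. In words, an identifiable quantity may combine conflicting interventions, but it must be possible to rewrite it, unit by unit, so that no conflict occurs inside a district.

**Proof**
Sufficiency follows from independence and Lemma 1(a). For necessity we extend the means of the atoms to a system of freely varying coordinates for the distribution of units.[^2]

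*Step 1: a basis.* Use the inner product given by the uniform distribution on units. Let $H_v$ be the space of mean-zero functions of $f_v$, and let $H_S=\bigotimes_{v\in S}H_v$. The functions of $f_S$ form the orthogonal sum of the $H_{S'}$ with $S'\subseteq S$ (the Hoeffding decomposition). Put

$$e_{v,p,a}=1\{f_v(p)=a\}-1/|\mathcal X_v|,\qquad K_{v,p}=\operatorname{span}\{e_{v,p,a}:a\in\mathcal X_v\}.$$

For different parent configurations $p$, the spaces $K_{v,p}$ are orthogonal. Every $e_{v,p,a}$ is nonzero, and those with $a\ne0$ form a basis of $K_{v,p}$.

The $H_D$-component of $\chi_{D,w}$ is $\prod_{v\in D}e_{v,w_{pa(v)},w_v}$. For the atoms on a fixed $D$, these components are linearly independent. Indeed, configurations that differ on $pa(D)$ give orthogonal components. Those that agree on $pa(D)$ differ only in their nonzero values on $D\setminus pa(D)$, and so give independent tensors.

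Extend these components to a basis of $H_D$. Let $\mathcal B_D$ consist of the atoms on $D$ together with the added vectors. For each $S\subseteq V$, with districts $D_1,\dots,D_r$, form the products

$$b_1\cdots b_r,\qquad b_j\in\mathcal B_{D_j}.\tag{4}$$

They are functions of $f_S$, and their $H_S$-components form a basis of $H_S$. By triangularity, the products (4) for all $S$ form a basis of the unit-level quantities. For the same reason, the expansion of a function of $f_N$, where $N\subseteq V$, uses only sets $S\subseteq N$.

Let $\theta_b=E(b)$. The mean of (4) is $\theta_{b_1}\cdots\theta_{b_r}$. Hence $E(\varphi)=P_\varphi(\theta)$ for a polynomial $P_\varphi$ in which distinct basis products give distinct monomials.

*Step 2: the vector $\theta$ ranges over a set with nonempty interior.* Choose an orthonormal basis of each $H_v$. Let $h=\prod_{v\in D}h_v$ range over all products of these basis vectors with connected support $D$.

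For each $h$, choose a spanning tree of bidirected arcs in its support. Give each arc of the tree a new independent fair sign, as a component of that arc's latent variable. Let $\xi_{h,v}$ be the product of these signs over the tree arcs at $v$. For a subset $A$ of the support, $E\prod_{v\in A}\xi_{h,v}$ is $1$ if $A$ is empty or the whole support. Otherwise it is $0$, since some tree arc has exactly one end in $A$.

Given the signs, draw the $f_v$ independently, with densities

$$1+\sum_{h:\,v\in\operatorname{supp}h}\epsilon_{h,v}\,\xi_{h,v}\,h_v(f_v)$$

relative to the uniform distribution. For small $\epsilon_{h,v}$ this is a model of $G$ in which every unit has positive probability. The numbers $\tau_h=\prod_v\epsilon_{h,v}$ fill a neighborhood of zero. Averaging over the signs gives the joint density

$$\sum_{\mathcal F}\prod_{h\in\mathcal F}\tau_h\,h,$$

where $\mathcal F$ ranges over the families with pairwise disjoint supports. So, for $b\in\mathcal B_D$,

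$$\theta_b=\sum_{\operatorname{supp}h=D}\langle b,h\rangle\,\tau_h+\big(\text{a polynomial in the }\tau_h\text{ with }\operatorname{supp}h\subsetneq D\big).$$

For each $D$ the square matrix $\langle b,h\rangle$ is invertible by Step 1. The Jacobian of $\tau\mapsto\theta$ is therefore block triangular and invertible, and the image contains an open set.

*Step 3: conclusion.* Suppose that $P_\varphi$ involves a coordinate $\theta_b$ for which $b$ is not an available atom. Its partial derivative in $\theta_b$ is nonzero somewhere in the open set. A small change of that coordinate alone gives two models with different values of $E(\varphi)$. By Lemma 1(b), they agree on every arm. Thus, if $E(\varphi)$ is identifiable, the expansion of $\varphi$ in the basis (4) uses only available atoms. □

[^2]: Moments of connected sets were used as coordinates by Drton and Richardson (2008). Step 2 follows the idea, used by Evans (2018) for observed margins, of proving full dimension by perturbing the uniform distribution.

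The same argument covers effects in subpopulations, risk ratios and proportions mediated.

**Corollary 1** (*Ratios*)
*Let $\psi\not\equiv0$. Among models with $E(\psi)\ne0$, the ratio $E(\varphi)/E(\psi)$ is identifiable if and only if $P_\varphi/P_\psi$, in lowest terms, involves only the means of available atoms.*

**Proof**
The reduced denominator divides $P_\psi$, so it is nonzero in these models. This gives sufficiency. If another coordinate remains after reduction, the corresponding partial derivative is a nonzero rational function, and Step 3 applies. □

Theorem 1 is a finite linear test, but the space of units is very large. For path-specific effects we now express it in terms of the diagram.

### 3.4 Path-specific Contrasts: Formulation

Let $X$ be an ancestor of $Y$, and let $x\neq x^*$. Let $N$ consist of $Y$ and the variables that have a directed path to $Y$ not containing $X$. All their parents lie in $N\cup\{X\}$. From now on, "district" means a district of $N$, and only arrows into $N$ are considered. Fix a topological order $v_1,\dots,v_n=Y$ of $N$.

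**Definition 3** (*Versions and contrasts*)
A *version* of $X$ is a state of $X$. A version of $v\in N$ is a formal expression $f_v(t_q:q\in pa(v))$, where each $t_q$ is a version of $q$. A *contrast* is any real linear combination of versions of $Y$, regarded as a unit-level quantity.

A version of $Y$ amounts to a choice of a state of $X$ for each directed path from $X$ to $Y$. For example, $Y_{x,Z_{x^*}}$ assigns $x^*$ to the paths that meet $Z$ and $x$ to the others. Pearl's $g$-specific effect is $E(t-Y_{x^*})$, where $t$ assigns $x$ to the paths contained in the subgraph $g$ and $x^*$ to the others.

We call a version of $Y$ *simple* if each member of $N$ occurs in it in only one version. This is the absence of a recanting witness.

For each $v\in N\setminus\{Y\}$, designate one outgoing arrow as its *first arrow*. Choose one that stays in the district of $v$ if there is such an arrow.

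**Definition 4** (*Labeled outcome*)
A *labeling* $\ell$ assigns a state of $X$ to each arrow leaving $X$, and one of the labels *copy* and *complement* to each arrow within $N$. The label *complement* is allowed only if the tail is binary and the arrow is not its first arrow.

The outcome $Y^\ell$ is obtained by evaluating the equations in order. An arrow leaving $X$ carries its assigned state. An arrow whose tail has taken the value $a$ carries $a$ or $1-a$, according to its label.

A labeling without complements is *plain*. Its outcome is a simple version, and each simple version arises from exactly one plain labeling.

**Definition 5** (*Admissibility*)
A labeling is *admissible* if:

(i) arrows that leave the same variable and enter the same district have the same label;

(ii) each district $D$ is available at every configuration of $D\cup pa(D)$ whose $X$-coordinate, if it has one, is the state assigned to the arrows from $X$ to $D$.

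A simple version is called admissible if its labeling is.

For plain labelings, (i) is the absence of a recanting district. In general, (i) and the choice of first arrows imply that all arrows inside a district are labeled *copy*. For $w\in\mathcal X_N$, let $w^{\ell,D}$ equal $w$ on $D$ and give each outside parent the value that its arrows carry into $D$. For admissible $\ell$,

$$E(Y^\ell)=\sum_{w\in\mathcal X_N}w_Y\prod_D Q[D](w^{\ell,D}),\tag{5}$$

and every factor is identifiable. For plain $\ell$ this is the known edge g-formula (Shpitser 2013; Shpitser and Tchetgen Tchetgen 2016). Equation (2) is the difference of two expressions of the form (5), each with one complement.

### 3.5 Path-specific Contrasts: Identification

**Theorem 2** (*Identification of contrasts*)
*The average of a contrast $C$ is identifiable if and only if*

$$C=\sum_{\ell\ \mathrm{admissible}}a_\ell\,Y^\ell\quad\text{on every unit},\tag{6}$$

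*for some constants $a_\ell$. The constants are unique, and $E(C)$ is obtained by substituting (5) into (6).*

The proof uses two lemmas. The first shows that labeled outcomes cannot cancel one another.

**Lemma 2**
*The functions $Y^\ell$ are linearly independent. The average of $\sum_\ell a_\ell Y^\ell$ is identifiable if and only if every $\ell$ with $a_\ell\neq0$ is admissible.*

**Proof**
Let $p_v$ be the configuration carried into $v$ under $\ell$ when the variables take the values $w$. Then

$$Y^\ell=\sum_w w_Y\prod_{v\in N}1\{f_v(p_v)=w_v\}.$$

Its $H_N$-component is

$$\sum_{w_{N\setminus Y}}\Big(\prod_{v\ne Y}e_{v,p_v,w_v}\Big)\Big(\sum_y y\,e_{Y,p_Y,y}\Big).$$

Each summand is a nonzero element of $K_{\mathbf p}=\bigotimes_vK_{v,p_v}$, where $\mathbf p=(p_v)_{v\in N}$. These spaces are mutually orthogonal. The tuple $\mathbf p$ determines $w_{N\setminus Y}$, which is read from the first arrows, and it then determines $\ell$. So different pairs $(\ell,w_{N\setminus Y})$ occupy different spaces. This proves linear independence.

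Suppose that the average is identifiable. By Theorem 1 and Step 1 of its proof, the combination expands into products of available atoms on subsets of $N$. Only products on $N$ itself have an $H_N$-component. Hence that component can have a nonzero part in $K_{\mathbf p}$ only if, for each district $D$, the $p_v$ with $v\in D$ are restrictions of one configuration at which $D$ is available.

If $a_\ell\ne0$, this must hold for the tuples given by $\ell$ and every $w$. That yields conditions (i) and (ii). The converse is (5). □

The second lemma moves a contrast backward through the diagram, one variable at a time. For $0\le k<n$, let *cut* $k$ be the set of arrows from $\{X,v_1,\dots,v_k\}$ to $\{v_{k+1},\dots,v_n\}$. A *signal* on cut $k$ is a function $\Psi$ of $f_{v_1},\dots,f_{v_k}$ whose values are real linear combinations of symbols $\delta_\sigma$. Here $\sigma$ assigns to each arrow of the cut a state of its tail. We write $\Psi(\sigma)$ for the coefficient of $\delta_\sigma$.

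Two properties of signals will be used.

* A signal, or a unit-level quantity, is *additive* if for each $v$, with the other response functions fixed, it is a sum over $p$ of functions of the single entry $f_v(p)$.

* A signal is *equivariant* if $\Psi[f']=\mu_*\Psi[f'']$ for every $f$, every $v\in\{v_1,\dots,v_k\}$ and every map $\mu:\mathcal X_v\to\mathcal X_v$, invertible or not. Here $f'$ replaces $f_v$ by $\mu\circ f_v$, while $f''$ instead applies $\mu$ to the $v$-argument of the response function of each child of $v$. The linear map $\mu_*$ applies $\mu$ on all arrows of the cut that leave $v$.

If each arrow $e$ of the cut is given a version $t_e$ of its tail, then $\delta_{(t_e)}$ is equivariant. On either side of the identity, $\mu$ is applied exactly once to each occurrence of $v$. Linear combinations of such signals are equivariant too.

Let $B=v_k$, with $1\le k<n$, and let $J$ be the set of arrows common to cuts $k-1$ and $k$. A directed path from $X$ to $Y$ avoids $B$ exactly when it uses an arrow of $J$. An assignment on cut $k-1$ is a pair $(j,p)$, where $j$ is an assignment on $J$ and $p\in\mathcal X_{pa(B)}$.

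Let $\nu$ range over the allowed labelings of the arrows leaving $B$, and let $\mathrm{id}$ be the one without complements. Write $\nu(a)$ for the tuple that these arrows carry when $B=a$. Define the linear map

$$T^\nu\delta_{(j,p)}=\delta_{(j,\,\nu(f_B(p)))}.$$

**Lemma 3**
*An additive, equivariant signal on cut $k$ has a unique representation $\Psi=\sum_\nu T^\nu\Psi_\nu$ by signals on cut $k-1$. Each $\Psi_\nu$ is additive and equivariant, and*

$$\sum_p\Psi_\nu(j,p)=0\qquad\text{for all }j\text{ and all }\nu\ne\mathrm{id}.\tag{7}$$

**Proof**
Fix $j$ and the response functions before $B$. Let $\Phi(\gamma)$ be the part of $\Psi$ with value $j$ on $J$ when $f_B=\gamma$. It is a combination of tuples in $\mathcal X_B^d$, where $d\geq1$ is the number of arrows leaving $B$.

Equivariance at $B$ says that $\Phi(\mu\circ\gamma)=\mu_*\Phi(\gamma)$. Taking $\mu$ constant shows that

$$\Phi(\gamma)=\kappa\,\delta_{a\cdots a}\quad\text{when }\gamma\equiv a,\tag{8}$$

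with $\kappa$ independent of $a$.

By additivity, changing $\gamma(p)$ from $b$ to $a$ changes $\Phi$ by a vector $\Delta_p(a,b)$ that does not depend on the other entries. Compute it with all other entries equal to $b$. Equivariance then gives

$$\Delta_p(a,b)=\mu_*\Delta_p(1,0)\quad\text{whenever }\mu(1)=a,\ \mu(0)=b.\tag{9}$$

Applying (9) to a map onto $\{0,1\}$ that fixes both points, we may write

$$\Delta_p(1,0)=\sum_{\lambda\in\{0,1\}^d}r_{p,\lambda}\,\delta_\lambda .$$

Since $\Delta_p(0,1)=-\Delta_p(1,0)$, equation (9) shows that complementary tuples have opposite coefficients.

If $B$ has a third state $c$, then $\Delta_p(1,0)=\Delta_p(1,c)+\Delta_p(c,0)$. By (9), no tuple on the right contains both $0$ and $1$. So in this case $r_{p,\lambda}=0$ for every nonconstant $\lambda$.

If $B$ is binary, the tuples $\nu(1)$ are exactly those with $1$ on the first arrow, and $\nu(0)$ is the complement of $\nu(1)$. If $B$ is not binary, the only $\nu$ is $\mathrm{id}$. In both cases, changing the entries from $0$ to $\gamma(p)$ one at a time gives

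$$\Phi(\gamma)=\kappa\,\delta_{0\cdots0}+\sum_{p,\nu}r_{p,\nu(1)}\big(\delta_{\nu(\gamma(p))}-\delta_{\nu(0)}\big).$$

Put $\gamma\equiv1$ and compare with (8). We find that $\sum_p r_{p,\nu(1)}$ is $\kappa$ for $\nu=\mathrm{id}$ and $0$ otherwise. Therefore

$$\Phi(\gamma)=\sum_{p,\nu}r_{p,\nu(1)}\,\delta_{\nu(\gamma(p))}.$$

Setting $\Psi_\nu(j,p)=r_{p,\nu(1)}$ gives the representation and (7).

In any such representation, $\Psi_\nu(j,p)$ must be the coefficient of $\delta_{\nu(1)}$ in $\Delta_p(1,0)$. This proves uniqueness. It also expresses $\Psi_\nu(j,p)$ as a difference of coefficients of $\Psi$ at two fixed choices of $f_B$, so $\Psi_\nu$ is additive.

Finally, substitute the representation into the equivariance identity at an earlier variable. The result is

$$\sum_\nu T^\nu\big(\Psi_\nu[f']\big)=\sum_\nu T^\nu\big(\mu_*\Psi_\nu[f'']\big)\quad\text{for every }f_B,$$

where $\mu_*$ now acts on cut $k-1$. By uniqueness, each $\Psi_\nu$ is equivariant. □

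Write $\sigma_k(\ell)$ for the values carried by cut $k$ under $\ell$. A signal on cut $0$ is a constant combination of assignments to the arrows leaving $X$. Repeated use of Lemma 3 thus shows that

$$\text{every additive, equivariant signal on cut }k\text{ is a linear combination of the }\delta_{\sigma_k(\ell)}.\tag{10}$$

**Proof of Theorem 2**
Sufficiency and uniqueness follow from Lemma 2. Suppose that $E(C)$ is identifiable. Each product (3) involves at most one entry of each response function, so $C$ is additive.

Write $C=\sum_i c_i f_Y(p_i)$, where each $p_i$ is a tuple of versions of the parents of $Y$. The signal $\Psi=\sum_i c_i\delta_{p_i}$ on cut $n-1$ is equivariant, and

$$C=\sum_p\Psi(p)f_Y(p).$$

The coefficient $\Psi(p)$ is the change in $C$ when $f_Y(p)$ goes from $0$ to $1$. Hence $\Psi$ is additive. By (10), $C$ is a linear combination of labeled outcomes. By Lemma 2, only admissible ones occur. □

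### 3.6 The Difference of Two Effects

Let $t$ and $t'$ be distinct versions of $Y$, not both simple. Let $B=v_k$ be the last variable that occurs in more than one version within $t$ or within $t'$. Every later variable has a single version in $t$, so each arrow $e$ of cut $k$ carries a single version $t_e$ of its tail. These versions determine $t$. Define $t'_e$ likewise.

**Definition 6** (*Crossing*)
The versions $t$ and $t'$ are *crossed* at $B$ if $t_e=t'_e$ for all $e\in J$ and the arrows leaving $B$ split into nonempty sets $A$ and $A'$ such that, for two distinct versions $\beta,\beta'$ of $B$,

* $t$ carries $\beta$ on $A$ and $\beta'$ on $A'$;
* $t'$ carries $\beta'$ on $A$ and $\beta$ on $A'$.

The *uncrossed* pair $s,s'$ carries the same versions on $J$. On all arrows leaving $B$, the version $s$ carries $\beta$ and $s'$ carries $\beta'$.

**Theorem 3** (*Graphical criterion for two effects*)
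*Let $t\neq t'$ be versions of $Y$. If both are simple, $E(t-t')$ is identifiable if and only if both are admissible. Otherwise it is identifiable if and only if:*

*(i) $t$ and $t'$ are crossed at $B$, and $B$ is binary;*

*(ii) no district receives both an arrow of $A$ and an arrow of $A'$;*

*(iii) $E(s-s')$ is identifiable for the uncrossed pair.*

Uncrossing moves the last variable with several versions to an earlier position, so the recursion ends within $n$ steps.

The necessity proof must pass from identities between values to identities between expressions. This needs care, because a binary variable cannot give three versions three different values.

**Lemma 4**
*Call a unit Boolean if every $f_v$, $v\in N$, takes values in $\{0,1\}$.*

*(a) Given two pairs, each consisting of distinct versions of one variable, some Boolean unit gives unequal values to the members of each pair.*

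*(b) Suppose that four versions of a variable take each value an even number of times on every Boolean unit. Then they split into two pairs of identical expressions.*

**Proof**
(a) Two distinct versions of $v\in N$ contain distinct versions of some parent. Continuing backward gives a directed path from $X$, with a pair of distinct versions at each variable on it. The two given pairs thus place at most two pairs at any variable.

Pairs at $X$ already have unequal values. Choose the $f_v$ in topological order. By induction, each pair at $v$ is evaluated at two different parent configurations. Join these configurations by an edge. A loopless graph with at most two edges has a proper coloring by $0$ and $1$, and we take this coloring as $f_v$.

(b) The assertion is immediate for $X$. Proceed by induction to $v\in N$. On every Boolean unit, each parent configuration occurs an even number of times among the four. Otherwise we could take $f_v$ to be the indicator of a configuration that occurs an odd number of times.

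The four versions of each parent therefore satisfy the hypothesis. By induction, they are either all identical or split into two different pairs. If two parents split in different ways, (a) gives a Boolean unit on which all four configurations differ, which is impossible. So one pairing serves all parents, and hence serves $v$. □

**Proof of Theorem 3**
The case of two simple versions is Lemma 2. In the other case, we first show that identifiability implies (i).

As in the proof of Theorem 2, the signal of $t-t'$ on cut $n-1$ is additive. Apply Lemma 3 to the variables after $B$. Each has one version in $t$ and one in $t'$, so by uniqueness only $\nu=\mathrm{id}$ occurs. We find that

$$\Psi=\delta_{(t_e)}-\delta_{(t'_e)}$$

is an additive, equivariant signal on cut $k$.

Let $c$ and $d$ be arrows leaving $B$, and fix $j$. Sum the coefficients of $\Psi$ over the assignments that equal $j$ on $J$ and have different values on $c$ and $d$. By Lemma 3, the result is the sum of $\sum_p\Psi_\nu(j,p)$ over those $\nu$ that label $c$ and $d$ differently. It vanishes by (7). Thus the values of the versions satisfy, on every unit,

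$$1\{t_J=j,\ t_c\ne t_d\}=1\{t'_J=j,\ t'_c\ne t'_d\}.\tag{11}$$

By symmetry, assume that $B$ has several versions in $t$, and choose $c,d$ with distinct expressions $t_c,t_d$. If $t_e$ and $t'_e$ were distinct for some $e\in J$, Lemma 4(a) would give a unit separating both pairs, contrary to (11). So $t$ and $t'$ agree on $J$.

Now let $c,d$ be arbitrary and sum (11) over $j$. On Boolean units, an even number of $t_c,t_d,t'_c,t'_d$ equal $1$. By Lemma 4(b), these four expressions split into identical pairs.

Since $t\ne t'$, some arrow $c$ has $t_c=\beta$ and $t'_c=\beta'\ne\beta$. The pairing forces $\{t_d,t'_d\}=\{\beta,\beta'\}$ for every $d$. Both versions occur in $t$, so $t$ and $t'$ are crossed.

On a unit separating $\beta$ from $\beta'$, the signal $\Psi$ has a nonzero coefficient at an assignment with unequal values on the arrows leaving $B$. Lemma 3 then requires some $\nu\ne\mathrm{id}$. Hence $B$ is binary, and (i) is proved.

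It remains to show, assuming (i), that identifiability is equivalent to (ii) and (iii). Choose the names so that $A$ contains the first arrow of $B$. Let $\nu$ copy on $A$ and complement on $A'$. Write $\beta=f_B(p)$ and $\beta'=f_B(p')$, and put

$$\Theta=\delta_{(t_J,p)}-\delta_{(t_J,p')}.$$

On cut $k$, the signal of $s-s'$ is $T^{\mathrm{id}}\Theta$. By (1), the signal of $t-t'$ is $T^\nu\Theta$.

Suppose that either difference has an identifiable average. Its signal on cut $k$ is then additive, as above, and so is $\Theta$ by Lemma 3. Since $\Theta$ is equivariant, (10) gives

$$s-s'=\sum_\ell a_\ell Y^\ell,\qquad t-t'=\sum_\ell a_\ell Y^{\ell[\nu]}.\tag{12}$$

Here each $\ell$ has no complements at $B$ or later, and $\ell[\nu]$ is $\ell$ with the labels $\nu$ at $B$. Some $a_\ell$ is nonzero by Lemma 4(a).

By Definition 5, $\ell[\nu]$ is admissible exactly when $\ell$ is admissible and (ii) holds. Lemma 2 now gives both directions. □

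Equation (12) also supplies the estimand. Take the two plain labelings at which the recursion ends, insert the complements recorded at each uncrossing, and subtract the resulting formulas (5).

**Corollary 2** (*Single effects*)
*Let $t\neq Y_{x^*}$ be a version of $Y$. For every choice of state spaces and every design, $E(t-Y_{x^*})$ is identifiable if and only if $t$ and $Y_{x^*}$ are both simple and admissible.*

Indeed, $Y_{x^*}$ is simple and cannot belong to a crossed pair. The recanting district criterion therefore remains necessary for a single natural effect, even when the state spaces are prescribed and only the difference of means is wanted. The comparison of the two natural effects needs less.

**Corollary 3** (*Direct versus indirect effect*)
*Suppose that $E(Y_x-Y_{x^*})$ is identifiable. Say that $B$ **sorts the paths** if no district is entered both by the initial arrow of a directed path from $B$ to $Y$ that meets $Z$ and by the initial arrow of one that avoids $Z$. Then $NDE(x,x^*)-NIE(x,x^*)$ is identifiable if and only if the paths are sorted by*

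*(a) $X$, or*

*(b) a binary variable $B\neq Y$ that lies on every directed path from $X$ to $Y$ and is such that no directed path from $X$ to $B$ meets $Z$.*

**Proof**
Let $t=Y_{x,Z_{x^*}}$ and $t'=Y_{x^*,Z_x}$. Each is obtained from the other by exchanging $x$ and $x^*$. By Corollary 2, all districts are available at both $x$ and $x^*$. So (a) says exactly that $t$ and $t'$ are simple and admissible.

Under (b), the state that $t$ assigns to a path depends only on the arrow by which the path leaves $B$. If it is the same for all arrows, (a) holds. Otherwise $t$ and $t'$ are crossed at $B$, condition (ii) holds, and the uncrossed pair consists of $Y_x$ and $Y_{x^*}$. Theorem 3 gives identifiability.

Conversely, suppose that (i) and (ii) hold. The versions on $J$ are unchanged by the exchange of $x$ and $x^*$, so they contain no state of $X$. Hence all directed paths from $X$ to $Y$ pass through $B$.

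An occurrence of $B$ in $t$ is $B_{x^*}$ if its path onward to $Y$, including $B$, meets $Z$. All other occurrences have one common version. Thus one of $\beta,\beta'$ is $B_{x^*}$, and by crossing the other is $B_x$. It follows that no directed path from $X$ to $B$ meets $Z$. Condition (ii) then says that $B$ sorts the paths. □

Case (a) is the recanting district criterion. Case (b) includes the trial of Section 2.1. There, $L$ may share a latent cause with $Z$ or with $Y$. If it shares one with each, or if it has three states, no design identifies the difference.

### 3.7 When Term-by-term Analysis Is Complete

**Definition 7** (*Pivot*)
A variable $B\in N$ is a *pivot* if:

(i) $B$ is binary and has children in at least two districts;

(ii) some district $D$ receives an arrow from $X$, and every directed path from $X$ to $Y$ whose initial arrow enters $D$ passes through $B$.

**Theorem 4** (*Existence of cancellation*)
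*Suppose that every district is available at every configuration.*

*If there is no pivot, every contrast with an identifiable average equals, unit by unit, a linear combination of versions whose averages are separately identifiable.*

*If there is a pivot, there are two versions with unidentifiable averages whose difference has an identifiable average and is not such a combination.*

**Proof**
The average of $Y_{x^*}$ is identifiable. By Corollary 2, the separately identifiable versions are therefore the $Y^\ell$ with $\ell$ plain and admissible.

Let $B$ be a pivot, with district $D$ as in Definition 7. Let the plain labeling $\ell$ assign $x$ to the arrows from $X$ into $D$ and $x^*$ to the others. Let the plain labeling $\ell'$ assign $x^*$ throughout. Their outcomes have the same versions on $J$ and distinct versions of $B$.

Let $A$ consist of the arrows from $B$ into the district that its first arrow enters. Let $A'$ consist of its remaining arrows. Cross the two outcomes along $A$ and $A'$. The resulting versions are not simple, and by (1) their difference is $Y^{\ell[\nu]}-Y^{\ell'[\nu]}$. Both labelings are admissible and neither is plain. Lemma 2 proves the second assertion.

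For the first, suppose that the expansion (6) of some contrast contains a labeling that is not plain. Let $B=v_k$ be the earliest variable at which any labeling in the expansion has a complement, and let $\ell$ be such a labeling. Then $B$ is binary. Since $\ell$ is admissible and copies on the first arrow, $B$ has children in two districts.

In the repeated use of Lemma 3 that produces (6), follow the labels of $\ell$ at $v_{n-1},\dots,v_k$. The signal reached on cut $k-1$ is

$$\sum_{\ell'}a_{\ell'}\,\delta_{\sigma_{k-1}(\ell')},$$

summed over the labelings of the expansion that agree with $\ell$ at these variables. None has a complement before $B$, so they differ only on the arrows leaving $X$.

Choose a unit as follows. For each $v$ before $B$, let $f_v$ equal $1$ if all its parents in $N$ equal $1$ and its $X$-argument, if any, is the state assigned by $\ell$. Let it equal $0$ otherwise. On this unit, $\ell'$ carries the same values on $J$ as $\ell$ exactly when the two agree on the initial arrow of every directed path from $X$ to $Y$ that avoids $B$.

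By (7), the coefficients of these $\ell'$ sum to zero. Since $a_\ell\ne0$, one of them differs from $\ell$, say on an arrow from $X$ into a district $D$. Both labelings are admissible, so they differ on all arrows from $X$ into $D$. None of those arrows can begin a path to $Y$ that avoids $B$. Hence $B$ is a pivot. □

In particular, under the hypothesis of Theorem 4, cancellation yields nothing new if every member of $N$ with two or more children has at least three states. In a Markovian diagram it yields something new as soon as a binary child of $X$ has two children in $N$.

## 4 Conclusions

For a given diagram, state spaces and design, the unit-level quantities with identifiable averages form a linear space with an explicit basis. For path-specific contrasts, this space can exceed the span of the effects that pass the recanting district criterion. When all districts are available, it does so exactly if there is a pivot. The additional contrasts are estimated by mediation formulas with complemented binary inputs. They include comparisons between direct and indirect effects, and between competing paths, whose separate sizes no experiment determines.

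The analysis assumes finite state spaces, positive distributions, and arms that record all observable variables not set by intervention. For two terms the criterion is graphical. For longer contrasts, deciding whether (6) holds is a finite linear problem, and we leave open how efficiently it can be solved.

## References

Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. *Proc. IJCAI*.

Balke, A., and Pearl, J. (1994). Counterfactual probabilities: Computational methods, bounds and applications. *Proc. UAI*.

Correa, J., Lee, S., and Bareinboim, E. (2021). Nested counterfactual identification from arbitrary surrogate experiments. *Proc. NeurIPS*. arXiv:2107.03190.

*Counterfactual identification under Markov equivalence* (2026). arXiv:2612.36892.

Díaz, I. (2024). Non-agency interventions for causal mediation in the presence of intermediate confounding. *J. Royal Statistical Society B* 86.

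Drton, M., and Richardson, T. (2008). Binary models for marginal independence. *J. Royal Statistical Society B* 70.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *J. American Statistical Association* 119.

Evans, R. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Evans, R., and Richardson, T. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.

Koch, B., and Imai, K. (2025). Statistical decision theory with counterfactual loss. Preprint.

Malinsky, D., Shpitser, I., and Richardson, T. (2019). A potential outcomes calculus for identifying conditional path-specific effects. *Proc. AISTATS*. arXiv:1903.03662.

Miles, C., Kanki, P., Meloni, S., and Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. *J. Causal Inference* 5. Preprint version arXiv:1509.01652.

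Pearl, J. (2001). Direct and indirect effects. *Proc. UAI*.

Robins, J., and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.

Robins, J., and Richardson, T. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

*Sharp mediation analysis with recanting witnesses* (2026). arXiv:2612.15458.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37. arXiv:1205.0241.

Shpitser, I., and Pearl, J. (2008). Complete identification methods for the causal hierarchy. *J. Machine Learning Research* 9.

Shpitser, I., and Pearl, J. (2009). Effects of treatment on the treated: Identification and generalization. *Proc. UAI*.

Shpitser, I., and Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics* 44.

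Tchetgen Tchetgen, E., and VanderWeele, T. (2014). Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology* 25.

Tian, J., and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *Proc. UAI*.

Zhang, J., Tian, J., and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *Proc. ICML*.
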